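# An Information Threshold for Learning Sparse POMDPs with Random Sensors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article extends learning on history lists from deterministic to sparse stochastic partially observable Markov decision processes (POMDPs). We consider finite horizons and constantly many actions, observations and successors per state. The transitions are otherwise arbitrary. The sensor's output distributions are drawn independently for every state and time step, and then stay fixed. If the entropy $h$ of the transitions is below the mutual information $I$ of the sensor, then with high probability a model-free algorithm learns an $\epsilon$-optimal policy in time polynomial in the number of states, the horizon and $1/\epsilon$. If $h>I$, there are transitions for which approximate planning is PSPACE-hard under randomized reductions. The key fact is that, below the threshold, a history list of logarithmic length typically confines the belief to a small neighborhood of a subspace of constant dimension. For time-invariant sensors we obtain polynomial time under a stronger inequality and in the absence of short cycles.

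## 1 Introduction

An agent in a POMDP cannot see the state, so an optimal policy generally depends on its belief, the conditional distribution of the state. Computing such a policy is PSPACE-hard [2]. For deterministic systems, Timmer and Riedmiller [1] avoid beliefs by learning a Q-function on short history lists that identify the state. They ask whether this idea scales to stochastic POMDPs. They suggest looking at sparse systems with little stochasticity, and at beliefs concentrated on few states.

We determine how much stochasticity can be tolerated when the sensor is typical. The transitions are chosen first, in the worst case. Then the sensor's output distribution is drawn independently for each state and time step. This includes independent random perturbations of an arbitrary sensor. Let $h$ bound the hidden entropy of a transition, and let $I$ be the mutual information between a randomly drawn output distribution and a sample from it. For constant alphabets and constantly many successors per state, we prove the following.

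1. If $h<I$, then with high probability a policy within $\epsilon$ of the optimal belief policy can be learned in polynomial time from ordinary episodes (Theorem 4).
2. If $h>I$, then for suitable transitions no polynomial-time algorithm achieves a certain fixed accuracy, even given the model, unless PSPACE = BPP. This holds for every identically distributed sensor with a finitely supported rational law (Theorem 5).

The first result assumes no mixing, observability or decodability. A sensor with two outputs can serve any number of states. For deterministic systems, any fixed amount of independent perturbation suffices.

The obstacle is that an agent can steer towards places where the sensor is ambiguous. Even for $h=0$, it may keep several states confused for an entire episode (Theorem 6). We therefore weaken the notion of identification and solve three subproblems:

1. Showing that short history lists identify the belief up to constantly many dimensions
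2. Showing that short futures test whether two histories may be merged
3. Learning Q-values on the merged histories

## 2 Basic Facts About History Lists and Random Sensors

A POMDP has horizon $T$, a set $S$ of $n$ states, an action set $U$ and an initial belief $b_0$. At time $t<T$, action $u$ in state $s$ earns reward $r_t(s,u)\in[0,1/T]$. The next state $s'$ and an ordinary observation $y\in Y$ are drawn from $P_t(s',y\mid s,u)$. The agent sees $y$ and a sensor reading $o\in O$ drawn from $\Omega_{t+1}(\cdot\mid s')$. The set $Y$ may be a singleton.

As in [1], the learner sees rewards, while policies depend on actions and observations. The optimal value of belief $b$ at time $t$ is $V_t(b)\in[0,1]$. Entropy, written $H$, is measured in nats.

**Definition 1.** *Sparse Systems*
The transitions are $(d,h)$-sparse if, for all $t,s,u$, the distribution $P_t(\cdot,\cdot\mid s,u)$ allows at most $d$ states $s'$ for each $y$ and satisfies $H(s'\mid y)\le h$.

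**Definition 2.** *Random Sensors*
A sensor is random if its rows $\Omega_t(\cdot\mid s)$ are drawn independently for all pairs $(t,s)$, after the transitions are fixed. The same rows are used in all episodes. A random row $\omega$ with law $\mu$ has information
$$I(\mu)=H(\mathbb E\omega)-\mathbb E H(\omega).$$
The sensor has information at least $I$ if every row does. Different rows may have different laws.

A uniformly random deterministic label has information $\ln|O|$. A random label sent through a noisy channel has the usual mutual information, which is the Shannon capacity for the best label distribution. A perturbed row with $\mathbb E\|\omega-\mathbb E\omega\|_1^2\ge\sigma^2$ has information at least $\sigma^2/2$, by Pinsker's inequality.

Throughout, $|U|,|Y|,|O|,d,h,I$ are constants. Implicit constants and degrees of polynomials may depend on them. We take $\epsilon,\delta\in(0,1/2]$.

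**Definition 3.** *History Lists and Plans*
A history list is a word over $\Sigma=U\times Y\times O$. The letter $(u,y,o)$ at time $t$ has the matrix with entries $P_t(s',y\mid s,u)\,\Omega_{t+1}(o\mid s')$. For a list $w$ with a given starting time, $M_w$ is the product of these matrices. A plan $\pi$ of depth $j$ is a decision tree for $j$ steps. We write $w\in\pi$ if $w$ is a list of length $j$ whose actions agree with $\pi$.

Vectors are row vectors, and $\mathbf 1$ is the all-ones column. From belief $b$, the list $w\in\pi$ has probability $bM_w\mathbf 1$ and leads to the belief $bM_w/(bM_w\mathbf 1)$. Since $\sum_{w\in\pi}M_w$ is stochastic,
$$\sum_{w\in\pi}\|vM_w\|_1\le\|v\|_1\qquad(v\in\mathbb R^n).\tag{1}$$

**Definition 4.** *Prediction Distance*
For a plan $\pi$ starting at time $t$, let $R_\pi(v)$ be the sum of $|vM_w\,r_{t+|w|}(\cdot,\pi(w))|$ over its inner nodes $w$. Define the seminorm
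$$\|v\|_{t,j}=\max_\pi\Big[R_\pi(v)+\sum_{w\in\pi}|vM_w\mathbf 1|\Big],$$
where $\pi$ has depth $\min(j,T-t)$. We allow $j=\infty$.

**Lemma 1.** *Properties of the Prediction Distance*

(a) If $t+i\le T$, then $\|v\|_{t,i+j}=\max_\pi\big[R_\pi(v)+\sum_{w\in\pi}\|vM_w\|_{t+i,j}\big]$, over plans of depth $i$.

(b) $\|v\|_{t,j}$ is nondecreasing in $j$ and lies between $|v\mathbf 1|$ and $2\|v\|_1$.

(c) $|V_t(b)-V_t(b')|\le\|b-b'\|_{t,\infty}$ for beliefs $b,b'$.

*Proof.* For (a), split a plan after $i$ steps. The bounds in (b) follow from the triangle inequality and (1), and monotonicity then follows from (a). Part (c) holds because the value of each plan is linear in the belief. ∎

## 3 Solving Sparse POMDPs with History Lists

In this section the transitions are $(d,h)$-sparse and the sensor is random with information at least $I>h$. We first express this inequality through fractional moments, as in Gallager's proof of the coding theorem [3].

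**Lemma 2.** *One-Step Contraction*
There are constants $\theta\in[1/2,1)$ and $\kappa>0$, independent of $|U|$, such that for all $t,s,u$ the numbers
$$g_s(y,o)=\sum_{s'}P_t(s',y\mid s,u)^\theta\;\mathbb E\big[\Omega_{t+1}(o\mid s')^\theta\big]$$
satisfy $\sum_{y,o}g_s(y,o)^{1/\theta}\le e^{-\kappa}$.

*Proof.* By Minkowski's inequality in the variable $o$, the sum is at most $AB$, where
$$A=\sum_y\Big(\sum_{s'}P_t(s',y\mid s,u)^\theta\Big)^{1/\theta},\qquad B=\max_{s'}\sum_o\Big(\mathbb E\big[\Omega_{t+1}(o\mid s')^\theta\big]\Big)^{1/\theta}.$$
Put $\theta=1-\zeta$ and $\chi(x)=-x\ln x$. The function $x^a\ln^2x$ is bounded for $x\in(0,d]$ and $a\in[1/2,2]$. Taylor's formula in the exponent therefore gives, uniformly on $[0,d]$,
$$x^\theta=x+\zeta\chi(x)+O(\zeta^2),\qquad x^{1/\theta}=x-\zeta\chi(x)+O(\zeta^2).$$
Each inner sum in $A$ has at most $d$ nonzero terms, and $\chi$ is uniformly continuous. Hence $A=1+\zeta H(s'\mid y)+o(\zeta)$. Likewise, the sum in $B$ equals $1-\zeta I(\mu)+o(\zeta)$ for a row with law $\mu$. The error bounds depend only on $d,|Y|,|O|$. Thus $AB\le1-\zeta(I-h)+o(\zeta)$, and a small fixed $\zeta$ suffices. ∎

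If a list identifies the state, its matrix has rank at most one. We now show that, under every policy, the matrices of typical lists are close to having constant rank. Let $\sigma_k$ denote the $k$-th largest singular value, with $\sigma_k=0$ for $k>n$.

**Theorem 1.** *Identification up to Constantly Many Dimensions*
Let $K=\max(1,\lceil4\ln|U|/\kappa\rceil)$ and $L\ge1$. With probability at least $1-\delta$ over the sensor, every plan $\pi$ of depth $L$, at every starting time, satisfies
$$\sum_{w\in\pi}\sigma_{K+1}(M_w)\le\frac{n^2T}{\delta}\,e^{-\kappa L/2}.$$

*Proof.* Fix a starting time and put $k=K+1$. For a path $\gamma=(s_0,\dots,s_{|w|})$, let $m_w(\gamma)$ be the product of the matrix entries along it. Define the deterministic quantity
$$\Psi(w)=\Big(\sum_\gamma\mathbb E\big[m_w(\gamma)^\theta\big]\Big)^{1/\theta}.$$
Let $a(s)$ be the part of the inner sum coming from paths that end in $s$. Rows at different times are independent, so
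$$\Psi\big(w\,(u,y,o)\big)^\theta=\sum_sa(s)g_s(y,o).$$
Minkowski's inequality and Lemma 2 give $\sum_{y,o}\Psi(w\,(u,y,o))\le e^{-\kappa}\Psi(w)$ for each $u$. The empty list has $\Psi=n^{1/\theta}\le n^2$. With $D=n^2e^{-\kappa L}$, induction yields
$$\sum_{w\in\pi}\Psi(w)\le D,\qquad\sum_{|w|=L}\Psi(w)\le|U|^LD.\tag{2}$$

Next, $\sigma_k^k\le\sigma_1\cdots\sigma_k$. This product is the operator norm of the matrix of $k\times k$ minors, so it is at most the sum of their absolute values. Expand each minor of the product $M_w$ by Cauchy–Binet, and expand each resulting determinant over permutations. This gives
$$\sigma_k(M_w)^k\le\sum_{\{\gamma^1,\dots,\gamma^k\}}\ \prod_{j=1}^km_w(\gamma^j),\tag{3}$$
where the sum runs over families of $k$ paths that occupy distinct states at every time.

The paths of such a family use disjoint sets of sensor rows, so their weights are independent. Put $p=\theta k$. Since $(\sum x_i)^\theta\le\sum x_i^\theta$,
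$$\mathbb E\big[\sigma_k(M_w)^p\big]\le\Big(\sum_\gamma\mathbb E\big[m_w(\gamma)^\theta\big]\Big)^k=\Psi(w)^p.$$

Lists with $\Psi(w)=0$ have $M_w=0$ almost surely, and we omit them. By (2), the variable
$$Z=\sum_{|w|=L}\Psi(w)\big(\sigma_k(M_w)/\Psi(w)\big)^p$$
has mean at most $|U|^LD$. By Markov's inequality, with probability at least $1-\delta$ we have $Z\le|U|^LDT/\delta$ at all starting times.

The choice of $K$ ensures $p\ge1$ and $p\ge2\ln|U|/\kappa$. For every plan, Hölder's inequality now gives
$$\sum_{w\in\pi}\sigma_k(M_w)\le D^{1-1/p}Z^{1/p}\le D\,|U|^{L/p}\,\frac T\delta\le\frac{n^2T}{\delta}e^{-\kappa L/2}.\qquad∎$$

The plan may depend on the sensor. Its freedom to steer costs a factor $|U|^L$, but this cost is shared among $k$ independent paths. For this reason the number of actions affects the dimension and leaves the threshold unchanged.

**Definition 5.** *Covers*
An $(L,N,\xi)$-cover consists of sets $\mathcal N_t$, for $L\le t\le T$, each containing at most $N$ vectors of unit $\ell_1$-norm. With $\Delta_t(x)=\min_{c\in\mathcal N_t}\big\|x-\|x\|_1c\big\|_1$, we require
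$$\sum_{w\in\pi}\Delta_t(vM_w)\le\xi\|v\|_1$$
for all $v\in\mathbb R^n$ and all plans of depth $L$ starting at time $t-L$.

Let $E_w$ be spanned by the top $\min(K,n)$ right singular vectors of $M_w$. For $\xi\le1$, the $\ell_1$-unit sphere of $E_w$ has a $(\xi/2)$-net of at most $(5/\xi)^K$ points, by the usual volume bound. Let $\mathcal N_t$ be the union of these nets over the lists of length $L$ ending at time $t$. It has at most $N=|\Sigma|^L(5/\xi)^K$ elements and depends only on sensor rows up to time $t$.

**Lemma 3.** *Construction of a Cover*
If $\sum_{w\in\pi}\sigma_{K+1}(M_w)\le\xi/(6\sqrt n)$ for all plans of depth $L$, these sets form an $(L,N,\xi)$-cover.

*Proof.* The vector $x=vM_w$ is within $\ell_1$-distance $D_w=\sqrt n\,\sigma_{K+1}(M_w)\|v\|_1$ of some $x'\in E_w$. Rounding the direction of $x'$ to the net gives
$$\Delta_t(x)\le2D_w+\tfrac\xi2\|x'\|_1\le3D_w+\tfrac\xi2\|x\|_1.$$
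Sum over $w\in\pi$ and use (1). ∎

The learner does not know the cover. In the spirit of criterion B of [1], it will compare histories through the observations and rewards that follow them.

**Theorem 2.** *Short Futures Suffice*
There are $\Lambda=O(n)$, independent of $L$ and $\xi$, and $m=O(\ln(NT/\delta))$ such that, with probability at least $1-\delta$ over the sensor,
$$\|c\|_{t,\infty}\le\Lambda\|c\|_{t,m}\qquad\text{for all }t\text{ and all }c\in\mathcal N_t.\tag{4}$$

*Proof.* By uniform continuity, there is a constant $C$ with $|H(\omega)-H(\bar\omega)|\le I/2+C\|\omega-\bar\omega\|_1$ for all distributions $\omega,\bar\omega$ on $O$. Hence any row $\omega$ and an independent copy $\omega'$ satisfy
$$\mathbb E\|\omega-\omega'\|_1\ge\mathbb E\|\omega-\mathbb E\omega\|_1\ge c_0:=I/(2C).$$

Condition on the rows up to time $t$ and fix $c\in\mathcal N_t$. We may assume $t+m<T$, since otherwise the two seminorms coincide. Let
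$$G_j=\max_\pi\sum_{w\in\pi}\|cM_w\|_1,$$
over plans of depth $j$. By (1), $G_j$ is nonincreasing. We claim that, conditionally on all rows before time $t+j$,
$$\|c\|_{t,j}\ge\frac{c_0}{8n}G_j\quad\text{with probability at least }c_0/8.\tag{5}$$

Group the lists of a plan that differ only in their last sensor reading $o$. Within a group, $(cM_w)(s)=x(s)\Omega_{t+j}(o\mid s)$ for a vector $x$ determined by the earlier rows. The group contributes $\|x\|_1$ to $\sum_w\|cM_w\|_1$. So $G_j$ and a maximizing plan are determined by the earlier rows. Fix that plan and assume $G_j>0$, as (5) is otherwise trivial.

The same group contributes
$$F_x=\Big\|\sum_sx(s)\,\Omega_{t+j}(\cdot\mid s)\Big\|_1$$
to $\sum_w|cM_w\mathbf 1|$. For $x\ne0$, choose $s$ with $|x(s)|\ge\|x\|_1/n$ and put $\Phi_x=\min(1,F_x/|x(s)|)$. Replacing the row $\omega$ of $s$ by an independent copy $\omega'$ gives a variable $\Phi'_x$ with the same law. The triangle inequality shows
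$$\Phi_x+\Phi_x'\ge\min(1,\|\omega-\omega'\|_1)\ge\tfrac12\|\omega-\omega'\|_1.$$
Thus $\mathbb E\Phi_x\ge c_0/4$. The average of the $\Phi_x$ with weights $\|x\|_1/G_j$ lies in $[0,1]$, so it is at least $c_0/8$ with probability at least $c_0/8$. Since $F_x\ge\|x\|_1\Phi_x/n$, this proves (5).

The event in (5) depends only on rows up to time $t+j$. It therefore occurs for some $1\le j\le m$, except with probability $(1-c_0/8)^m$. Lemma 1 then gives
$$\|c\|_{t,\infty}\le\|c\|_{t,m}+2G_m\le(1+16n/c_0)\,\|c\|_{t,m}.$$
A union bound over $t$ and $c$ completes the proof. ∎

**Lemma 4.** *Extension to All Beliefs*
Suppose an $(L,N,\xi)$-cover satisfies (4) with $\Lambda\ge1$, and put $\ell=L+m$. Then for all $t$ and all beliefs $b,b'$,
$$|V_t(b)-V_t(b')|\le\Lambda\|b-b'\|_{t,\ell}+8\Lambda\xi.\tag{6}$$

*Proof.* By Lemma 1(c) we may assume $t+\ell<T$. Rounding any $x$ to $\|x\|_1c$ and using Lemma 1(b) gives
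$$\|x\|_{t+L,\infty}\le\Lambda\|x\|_{t+L,m}+4\Lambda\Delta_{t+L}(x).$$
Insert this into Lemma 1(a) with $i=L$ and $v=b-b'$. The cover bounds the error terms by $4\Lambda\xi\|v\|_1\le8\Lambda\xi$. ∎

We can now describe the learner. Its parameters are
$$\alpha=\frac{\epsilon}{30T},\qquad\rho=\frac\alpha\Lambda,\qquad\xi=\alpha\rho,\qquad\tau=\frac\alpha N,\qquad\eta=\xi\tau.$$

- The *checkpoints* are the multiples of $L$ below $T$. For a checkpoint $t$, put $t'=\min(t+L,T)$.
- The *table* $\phi(v)$ at time $t$ contains all numbers $vM_w\mathbf 1$ and $vM_wr_{t+|w|}(\cdot,u)$ concerning the next $\min(\ell,T-t)$ steps. The formula of Definition 4 defines a seminorm $\|\cdot\|$ on arbitrary tables, computable by backward induction over lists.
- Each round builds a finite-state controller. At a checkpoint its memory is a *class* of histories. The next class is determined by the current class $z$ and the next list $w$.
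- Class $z$ has probability $p_z$ and conditional state distribution $b_z$. Put $P_z(w)=b_zM_w\mathbf 1$ and $p_{z,w}=p_zP_z(w)$, and let $b_{z,w}$ be the resulting belief. Hats denote estimates.
- A set $\mathcal D_t$ of stored pairs defines the optimistic value
$$\bar V_t(\phi)=\min\Big\{1,\ \min_{(\psi,q)\in\mathcal D_t}\big(q+\Lambda\|\phi-\psi\|\big)\Big\},\qquad\bar V_T=0.$$

> **Safe Q-Learning on Merged History Lists**
>
> *Initialization.* All sets $\mathcal D_t$ are empty.
>
> *Main loop.* Perform $\lceil TN/\alpha\rceil+1$ rounds. Start each with one class at time 0. For each checkpoint $t$ in increasing order:
>
> 1. **Sample.** Repeatedly run the controller up to time $t$, followed by each action sequence of length $\min(L+\ell,T-t)$. For all classes $z$ and lists $w$ from $t$ to $t'$, form estimates $\hat p_{z,w}$, $\hat\phi_z$, $\hat\phi_{z,w}$ of $p_{z,w}$, $\phi(b_z)$, $\phi(b_{z,w})$.
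> 2. **Update.** For a plan $\pi$ from $t$ to $t'$, read its estimated reward $\hat r_z(\pi)$ and the probabilities $\hat P_z(w)$ from $\hat\phi_z$. Put
> $$Q(z,\pi)=\hat r_z(\pi)+\sum_{w\in\pi}\hat P_z(w)\,\bar V_{t'}(\hat\phi_{z,w}).$$
> Find the maximum $q_z$ and a maximizer $\pi_z$ by backward induction. The controller plays $\pi_z$ in class $z$.
> 3. **Merge** (if $t'<T$). The candidates are the pairs $(z,w)$ with $w\in\pi_z$, with weights $\hat p_{z,w}$ and tables $\hat\phi_{z,w}$. While a ball of radius $2\rho$ around some remaining candidate contains remaining weight at least $\tau$, remove these candidates and make them a class at time $t'$. Discard the rest. After a discarded candidate, the controller plays a fixed action.
>
> At the end of the round, add every pair $(\hat\phi_z,q_z)$ to its set $\mathcal D_t$.
>
> *Output.* Estimate each controller's value to within $\alpha T$ and return the best one.

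**Fig. 1.** The learning algorithm

**Theorem 3.** *Safe Q-Learning on Merged History Lists*
Suppose a POMDP has an $(L,N,\xi)$-cover and satisfies (6), where $\Lambda\ge1$, $\ell\ge L$ and $\xi=\alpha^2/\Lambda$. With probability at least $1-\delta$, the algorithm returns an $\epsilon$-optimal policy. Its running time is polynomial in $N,\Lambda,T,|\Sigma|^\ell,1/\epsilon$ and $\ln(1/\delta)$.

*Proof.* **Estimates.** We require three conditions in every sampling step.

- For each $z$, the absolute errors in the entries of $\hat\phi_z$ sum to at most $\eta$.
- For each $z$, $\sum_wP_z(w)\|\hat\phi_{z,w}-\phi(b_{z,w})\|\le\eta$.
- $\sum_{z,w}|\hat p_{z,w}-p_{z,w}|\le\eta$.

The last condition gives each new class probability at least $\tau/2$. There are then at most $2/\tau$ classes per checkpoint, and we abort if more appear.

Every required quantity is either the mean of an observable variable in $[0,1]$ or a ratio $a/P$ of two such means with $a\le P$. If both means are estimated to within $\beta$, the estimated ratio, clipped to $[0,1]$, has error at most $3\beta/P$. (Use 0 if the estimated denominator vanishes.) The denominators are $p_z\ge\tau/2$ and $p_zP_z(w)$, so an inverse polynomial $\beta$ suffices.

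By Hoeffding's inequality, polynomially many fresh episodes ensure all these conditions, and the final evaluations, with probability at least $1-\delta$. Assume this event. The estimates are nonnegative, so each $\bar V_t$ takes values in $[0,1]$. It is also $\Lambda$-Lipschitz and never increases between rounds.

**Optimism.** We claim that $\bar V_t(\phi(b))\ge V_t(b)-\alpha(T-t)$ for every belief $b$ in every round. This holds at time $T$. Assume it at time $t'$. Evaluating $Q(z,\cdot)$ at a plan that is optimal for $b_z$ gives
$$q_z\ge V_t(b_z)-\alpha(T-t')-2\Lambda\eta.\tag{7}$$
By (6),
$$\Lambda\|\phi(b)-\hat\phi_z\|\ge V_t(b)-V_t(b_z)-8\Lambda\xi-\Lambda\eta.$$
Adding the two inequalities proves the claim at time $t$, because $8\Lambda\xi+3\Lambda\eta\le11\alpha^2\le\alpha$. By (7), the initial class $z_0$ always has $q_{z_0}\ge V_0(b_0)-\alpha T$.

**Merging.** Call a candidate *good* if its table is within $\rho$ of $\phi(c)$ for some $c\in\mathcal N_{t'}$. The cover and Lemma 1(b) give
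$$\sum_z\sum_{w\in\pi_z}p_{z,w}\min_c\|\hat\phi_{z,w}-\phi(c)\|\le\eta+2\xi\le3\xi.$$
So the candidates that are not good have total probability at most $3\xi/\rho=3\alpha$.

Good candidates attached to the same $c$ are within $2\rho$ of one another. Those that are discarded therefore have estimated weight below $\tau$. The total discarded probability is at most $3\alpha+N\tau+\eta\le5\alpha$.

The true table of a new class $z'$ is the probability-weighted mean of the true tables of its members. Replacing these by their estimates moves the mean by at most $\eta/(\tau/2)=2\xi$. Hence $\hat\phi_{z'}$ is within $2\rho+2\xi+\eta\le3\rho$ of the center of its ball, and
$$\|\hat\phi_{z'}-\hat\phi_{z,w}\|\le5\rho\quad\text{for every member }(z,w).\tag{8}$$

**Progress.** Suppose a class $z$ at a checkpoint $t>0$ has a good member, attached to $c$, and that $\bar V_t(\hat\phi_z)-q_z>13\alpha$. By (8), $\|\hat\phi_z-\phi(c)\|\le6\rho$. Thus $\bar V_t(\phi(c))$ exceeds $q_z+7\alpha$ during the round and is at most $q_z+6\alpha$ afterwards.

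The sum of $\bar V_t(\phi(c))$ over checkpoints $t>0$ and $c\in\mathcal N_t$ is nonincreasing and lies in $[0,TN]$. So some round has no such class. In that round, at every checkpoint $t>0$,
$$\sum_zp_z\bar V_t(\hat\phi_z)\le\sum_zp_zq_z+16\alpha,\tag{9}$$
since classes without a good member have total probability at most $3\alpha$.

Let $J_t$ be the expected reward of this round's controller between $t$ and $t'$. Then
$$\sum_zp_zq_z\le J_t+\eta+\sum_z\sum_{w\in\pi_z}p_{z,w}\bar V_{t'}(\hat\phi_{z,w})\le J_t+27\alpha+\sum_{z'}p_{z'}q_{z'}.$$
Here discarding costs $5\alpha$, (8) costs $5\alpha$, and (9) costs $16\alpha$. The last sum is empty if $t'=T$.

Summing over checkpoints shows that the controller has value at least $q_{z_0}-27\alpha T\ge V_0(b_0)-28\alpha T$. The final selection loses at most another $2\alpha T$. ∎

**Theorem 4.** *Polynomial-Time Learning Below the Threshold*
Fix $|U|,|Y|,|O|,d$ and $h<I$. There is an algorithm that receives only $n,T,\epsilon,\delta$, samples episodes from $b_0$, and runs in time polynomial in $n,T,1/\epsilon,1/\delta$, with the following property. Take any $(d,h)$-sparse transitions and any random sensor with information at least $I$. With probability at least $1-\delta$, the drawn sensor is such that, for every reward function and every $b_0$, the algorithm returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

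*Proof.* Take $\Lambda=O(n)$ from Theorem 2, which fixes $\xi=\alpha^2/\Lambda$. Theorem 1 and Lemma 3 give a cover with $L=O(\ln(nT/\epsilon\delta))$, except with probability $\delta/2$. Its size $N=|\Sigma|^L(5/\xi)^K$ is polynomial.

Theorem 2 gives (4) with $m=O(\ln(nT/\epsilon\delta))$, except with probability $\delta/2$. Its proof bounds $G_j$ by $\max_\pi\sum_{w\in\pi}|cM_w\mathbf 1|$ times $8n/c_0$, an event that does not involve the rewards. So both conclusions hold for all rewards and all $b_0$ at once. Since $|\Sigma|^{L+m}$ is polynomial, Lemma 4 and Theorem 3 finish the proof. ∎

## 4 Negative Results

Above the threshold, a register of logarithmic length can saturate the sensor, so that its readings reveal almost nothing about the rest of the state.

**Lemma 5.** *Saturating the Sensor*
Let $e_{1-m},\dots,e_T$ be independent digits with law $\nu$, and let $x_t=(e_{t-m+1},\dots,e_t)$. Let the rows $\Omega_t(\cdot\mid x)$ be independent with law $\mu$ and mean $\bar\omega$. Given these rows, let $\mathbb P_\Omega$ be the law of the readings $o_t\sim\Omega_t(\cdot\mid x_t)$, $1\le t\le T$. If $H(\nu)>I(\mu)$, there are $C>0$ and $\lambda<1$, depending only on $\mu,\nu$, with
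$$\mathbb E\big\|\mathbb P_\Omega-\bar\omega^{\otimes T}\big\|_1\le C\sqrt T\,\lambda^m.$$

*Proof.* Delete outputs with $\bar\omega(o)=0$. The expected relative entropy of $\mathbb P_\Omega$ from $\bar\omega^{\otimes T}$ is
$$\mathcal K=\mathbb E\ln\sum_{e'}\nu(e')\prod_t\frac{\Omega_t(o_t\mid x'_t)}{\bar\omega(o_t)}.$$
Here $e'$ ranges over digit sequences, with registers $x'_t$, and the expectation is over the rows, the true digits and the readings.

Condition on the true digits, the readings and the rows on the true path. All other rows remain independent with mean $\bar\omega$. Jensen's inequality gives
$$\mathcal K\le\mathbb E\ln\sum_{e'}\nu(e')\prod_{t:\,x'_t=x_t}W_t,\qquad W_t=\frac{\Omega_t(o_t\mid x_t)}{\bar\omega(o_t)}.$$
The $W_t$ are i.i.d., are independent of the true digits, and satisfy $\mathbb E\ln W_t=I(\mu)$.

Split $\{t\ge1:x'_t=x_t\}$ into maximal intervals $[a,b]$. Each interval forces agreement of the digits with indices $a-m+1,\dots,b$. These index ranges are disjoint, because $e'_{b+1}\ne e_{b+1}$ whenever $b<T$. The sum inside the logarithm is therefore at most
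$$\prod_{1\le a\le b\le T}(1+X_{a,b}),\qquad X_{a,b}=\prod_{t=a}^bW_t\prod_{t=a-m+1}^b\nu(e_t).$$

Put $A=\mathbb EW_t^\zeta=1+\zeta I(\mu)+o(\zeta)$ and $B=\sum_e\nu(e)^{1+\zeta}=1-\zeta H(\nu)+o(\zeta)$. Fix $\zeta\in(0,1]$ with $AB<1$, and note that $B<1$. We have $\mathbb EX_{a,b}^\zeta=(AB)^{b-a+1}B^{m-1}$. Since $\ln(1+X)\le X^\zeta/\zeta$,
$$\mathcal K\le\frac{T\,B^{m-1}}{\zeta(1-AB)}.$$
Pinsker's and Jensen's inequalities bound the expected distance by $\sqrt{2\mathcal K}$. ∎

We reduce from stochastic satisfiability. The variables of a CNF formula are assigned in order, alternately by a player and by a fair coin. Let $\mathrm{val}$ be the largest expected fraction of satisfied clauses. Condon, Feigenbaum, Lund and Shor [4] proved that approximating $\mathrm{val}$ within some fixed ratio is PSPACE-hard. Random play shows $\mathrm{val}\ge1/2$, so the same holds for some fixed additive error $\epsilon_0>0$.

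**Theorem 5.** *Hardness Above the Threshold*
Let all sensor rows have a fixed law $\mu$ with finite support and rational data. Let $I(\mu)<h\le\ln d$ and $|U|=|Y|=2$. Suppose a randomized polynomial-time algorithm, given the complete model, approximates $V_0(b_0)$ within $\epsilon_0/8$, or returns an efficiently executable $(\epsilon_0/8)$-optimal policy. If it succeeds for every $(d,h)$-sparse system with probability at least $2/3$ over the sensor and its own coins, then PSPACE = BPP.

*Proof.* Choose a rational law $\nu$ on $d$ digits with $I(\mu)<H(\nu)\le h$. Take a formula with $T/2$ variables. A state consists of a clause, a flag and the register of Lemma 5. Initially the clause is uniform, the flag is off, and the digits are independent with law $\nu$.

The clause never changes, and the register shifts at each step. Every $y_t$ is a fair coin. During the first $T/2$ steps, the player's variables are set by the actions and the other variables by the observations $y_t$. The flag is switched on when the clause becomes satisfied. Each remaining step pays $1/T$ if the flag is on. This system is $(d,h)$-sparse.

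For a clause $c$ and a switching time $f\in\{1,\dots,T/2,\infty\}$, let $\mathbb P_{c,f}$ be the law of the readings when the flag follows this schedule. Lemma 5 applies to each of these laws. Put
$$D=\operatorname{avg}_c\sum_f\big\|\mathbb P_{c,f}-\bar\omega^{\otimes T}\big\|_1.$$
For a suitable $m=O(\ln T)$, Markov's inequality gives $D\le\epsilon_0/8$ with probability at least $0.99$. The number of states is polynomial in the size of the formula.

Fix the sensor and any deterministic policy. The sequences $\mathbf y,\mathbf o$ determine the actions, and hence the switching time $f(c,\mathbf y,\mathbf o)$. Given $c$, the probability of $(\mathbf y,\mathbf o)$ is
$$2^{-T}\,\mathbb P_{c,f(c,\mathbf y,\mathbf o)}(\mathbf o).$$
Replacing the last factor by $\bar\omega^{\otimes T}(\mathbf o)$ changes the expected return by at most $D$, whatever the policy. After this replacement the readings are independent noise, and the optimal return is $\mathrm{val}/2$. Thus $|V_0(b_0)-\mathrm{val}/2|\le D$.

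Now draw the sensor and run the algorithm. If it returns a policy, estimate that policy's value to within $\epsilon_0/8$ by simulation, with confidence $0.99$. Doubling the result approximates $\mathrm{val}$ within $\epsilon_0$ with probability above $0.6$. Taking the median of independent repetitions amplifies this probability. ∎

## 5 Discussion

Two questions arise when these results are compared with the deterministic theory of [1].

1. Could one work with lists that identify single states?
2. Can the same sensor rows be used at all time steps?

For the first question, such lists need not occur under every policy. The logarithmic dependence of $K$ on $|U|$ in Theorem 1 is necessary, even for deterministic systems.

**Theorem 6.** *Persistent Ambiguity*
Let $k\ge2$ and $|U|>2^{k-1}$, and let the sensor assign independent uniform binary labels. There are deterministic systems with $\mathrm{poly}(T)$ states for which, with probability at least $0.99$, some sequence of $T$ actions produces identical readings along $k$ trajectories that never meet. Every contiguous part $w$ of the resulting history has $\sigma_k(M_w)\ge1$.

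*Proof.* Use states $(j,x)$, where $j\in\{1,\dots,k\}$ never changes and $x$ stores the last $m$ actions. Let $Y$ be a singleton. For each $(t,x)$, record the $k-1$ differences modulo 2 between the labels of $(j,x)$ and $(1,x)$, for $j\ge2$. These records form a uniform labeling of the register, with information $(k-1)\ln2<\ln|U|$.

Apply Lemma 5 with $\nu$ uniform on $U$ and $m=O(\ln T)$. The expected fraction of record sequences that no register path produces is then at most $0.01$. By symmetry, every record sequence has the same probability of being missed. So the all-zero sequence is produced with probability at least $0.99$. Its register path supplies the starting states and the actions, and each $M_w$ contains an identity submatrix of order $k$. ∎

For the second question we have a partial answer, with a condition stronger than $h<I$.

**Theorem 7.** *Time-Invariant Sensors*
Let $\Omega_t(\cdot\mid s)=\omega_s$ for all $t$, where the $\omega_s$ are independent with a fixed law $\mu$. Put
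$$\beta=\sup_{\omega\in\operatorname{supp}\mu}\ \mathbb E_{\omega'\sim\mu}\sum_o\sqrt{\omega(o)\omega'(o)},$$
and suppose $\beta d|U|<1$. There is $L=O(\ln(nT/\epsilon\delta))$ such that the conclusion of Theorem 4 holds for every $(d,h)$-sparse system whose graph of possible transitions has no directed cycle of length at most $2L$. For uniformly random deterministic labels, the inequality reads $|O|>d|U|$.

*Proof.* Take two possible paths $(s_i)$ and $(s'_i)$ of $L$ steps with $s_i\ne s'_i$ for all $i$. Draw a link from $s_i$ to $s'_i$ for $1\le i\le L$. Neither path repeats a state, so the links form disjoint directed paths and cycles.

A cycle would give a permutation $\psi$ of some indices, without fixed points, such that $s'_i=s_{\psi(i)}$. Choose $i<j$ with $\psi(i)>\psi(j)$. Follow the second path from $s'_i$ to $s'_j=s_{\psi(j)}$, and then the first path to $s_{\psi(i)}=s'_i$. This closed walk has length at most $2L$, which is excluded.

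So the links form paths. Integrating out one end vertex at a time gives
$$\mathbb E\prod_{i=1}^L\sum_o\sqrt{\omega_{s_i}(o)\,\omega_{s'_i}(o)}\le\beta^L.$$
Take square roots in (3) with $k=2$ and sum over all lists. Writing $P(\gamma,\mathbf y\mid\mathbf u)$ for the product of transition probabilities along $\gamma$, we obtain
$$\mathbb E\sum_{|w|=L}\sigma_2(M_w)\le\beta^L\sum_{\mathbf u,\mathbf y}\Big(\sum_\gamma\sqrt{P(\gamma,\mathbf y\mid\mathbf u)}\Big)^2\le n^2(\beta d|U|)^L.$$
The last step is Cauchy–Schwarz, since each inner sum has at most $nd^L$ nonzero terms.

Set $\Lambda=2$. Markov's inequality, a union bound over starting times and Lemma 3 give a cover with $K=1$ and logarithmic $L$. By Perron–Frobenius, each $E_w$ can be spanned by a nonnegative vector. Every $c\in\mathcal N_t$ then has $|c\mathbf 1|=1$, so (4) holds with $m=0$ by Lemma 1(b). Apply Lemma 4 and Theorem 3. ∎

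Theorem 5 also holds for time-invariant sensors on acyclic systems, since time can be included in the state. We have not determined the exact threshold for such sensors, and we do not treat the case $h=I$. The degree of our polynomial grows as $h$ approaches $I$, and we make no claim of practical efficiency.

## 6 Related Work

Identifying lists, Q-learning on them, and the question about sparse stochastic systems come from [1]. Holmes and Isbell [5] test histories of deterministic systems by their futures. Our tables are predictive representations in the sense of [6].

Golowich, Moitra and Rohatgi give quasipolynomial algorithms for planning [7] and learning [8] in observable POMDPs. They allow arbitrary transitions, but observability requires at least as many observations as states. Liu et al. [9] obtain sample bounds under multi-step revealing conditions, with a computationally intractable planning step. Efroni et al. [10] assume that a short window always determines the state, which fails in Theorem 6. Dobson, Jog and Shiu [11] obtain quasipolynomial planning under a decodability assumption. To our knowledge, neither a polynomial-time algorithm nor an exact threshold was known for the class studied here.

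Worst-case transitions with random labels were studied for deterministic automata by Freund et al. [12]. The closest stochastic result is due to Sharan et al. [13]. They learn uncontrolled hidden Markov models with time-invariant random emissions, assuming well-conditioned transitions, few short cycles, and degree at most a small power of the alphabet size. Their observation that two paths which never meet emit different strings is a precursor of Theorems 1 and 7. Bhaskara et al. [14] give a smoothed analysis of hidden Markov models whose observation dimension is polynomial in the number of states. Neither of these two works has a controller that can steer towards ambiguity.

Several of our tools are classical. The expansion of minors into disjoint paths goes back to Karlin and McGregor [15] and Lindström [16], and the fractional moments to Gallager [3]. Covering numbers were related to planning in [17] and to learning in [18]. Figure 1 combines state merging [19] with optimistic backups at visited beliefs [20]. Lemma 5 is a shift-register form of channel resolvability [21], and the hidden clause in Theorem 5 comes from [2].

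## 7 Conclusion

For sparse POMDPs with constant alphabets and sensor rows drawn independently across states and time steps, the comparison of transition entropy with sensor information separates polynomial-time learning from PSPACE-hard planning. Below the threshold, short history lists may fail to identify the state, but they leave essentially only constantly many dimensions of uncertainty. This suffices to learn a near-optimal policy without a model.
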